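# Critical Exploration for Best Arm Identification in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exploration parameter of UCB-E, the index policy of Audibert, Bubeck and Munos for finding the best of $K$ arms in $n$ rounds. For Gaussian rewards, we compute its exact error exponent on every instance and for every parameter proportional to $n$. The exponent grows linearly with the parameter up to a critical value, and just beyond that value it can fall by a factor of order $K$. Tuned with a single number, UCB-E strictly beats the best static allocation on every instance with $K\ge3$. Tuned with a bound on the hardness $H_1$, it is exactly minimax optimal. We then analyze Adaptive UCB-E, which estimates the hardness online and was proposed without a guarantee. With exploration rate $\kappa/\log K$, it is minimax optimal up to a constant if $\kappa<1$, and it loses a factor $K^{1-1/\kappa+o(1)}$ if $\kappa>1$. With the constant rate favored by the original experiments, its worst case is, up to a constant, no better than that of uniform sampling.

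## 1 Introduction

In best arm identification with a fixed budget, a forecaster distributes $n$ draws among $K$ unknown distributions and then names the one that it believes to have the largest mean. Audibert et al. (2010) proposed three policies for this task. UCB-E draws the arm with the largest empirical mean plus a bonus, whose size is set by a parameter $a$. Successive Rejects (SR) needs no parameter. Adaptive UCB-E sets $a$ from the data, and it outperformed SR in their experiments.

Their bound for UCB-E improves with $a$ until $a$ reaches a fixed fraction of $n/H_1$, where $H_1$ measures the hardness of the instance. Larger values are discussed only informally. We ask what happens at the end of this range. Is there a true critical amount of exploration? How good is UCB-E there, and can a policy that estimates the hardness stay on the right side of it?

Later theory has mostly concerned other policies. Carpentier and Locatelli (2016) proved that the factor $\log K$ lost by SR is necessary when the hardness is unknown. Wang et al. (2023) refined the analysis of SR by large deviations. Komiyama et al. (2025) found its exact exponent, and gave a tracking policy that is minimax optimal up to a constant. Komiyama et al. (2022) expressed minimax exponents as values of games, attained by a policy that is impractical to compute. When $H_1$ is known and rewards lie in $[0,1]$, the exponent guaranteed for UCB-E is $1/(18H_1)$, and the UGapE policy of Gabillon et al. (2012) raises this to $1/(8H_1)$. We show that UCB-E itself attains $1/H_1$.

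A more demanding benchmark is the static oracle of Glynn and Juneja (2004), which uses all the means to choose the best fixed sampling proportions. Qin (2022) asked whether an adaptive forecaster can match it on all instances. Degenne (2023) and Goldberger (2026) showed that this is impossible without prior information. We show that for Gaussian arms one number is enough information, even though this number says nothing about which arm is best.

As for Adaptive UCB-E, Audibert et al. doubted that estimating the hardness online gives the right rate in general, and we know of no later analysis of the policy. We find that the answer changes abruptly when its exploration rate crosses $1/\log K$.

## 2 Problem setup

An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of reward distributions with a unique largest mean. At each round $t\le n$, the forecaster draws an arm $I_t$ and sees an independent reward from $\nu_{I_t}$. It then recommends an arm $J_n$. When discussing a single instance, we number the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$; the forecaster does not know this order. We set $\Delta_i=\mu_1-\mu_i$, so that $\Delta_1=0$, and we write $\Delta=\Delta_2$.

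Rewards are $\sigma$-sub-Gaussian: $\mathbb E e^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma^2/2}$ for $X\sim\nu_i$ and all real $\lambda$. Rewards in $[0,1]$ satisfy this with $\sigma=1/2$. A *Gaussian instance* has $\nu_i=\mathcal N(\mu_i,\sigma^2)$ for all $i$.

Let $X_{i,s}$ be the $s$-th reward of arm $i$, generated before the game starts, and let $\widehat X_{i,s}$ be the mean of the first $s$ of them. Let $T_i(t)$ be the number of draws of arm $i$ up to round $t$. A draw is made *at count $s$* if that arm was drawn $s$ times before. The probability of error and the error exponent are
$$e_n=\mathbb P(J_n\text{ is not the best arm}),\qquad \Gamma=\liminf_{n\to\infty}-\frac1n\log e_n .$$
The two classical measures of hardness are
$$H_1=\frac1{\Delta^2}+\sum_{i=2}^K\frac1{\Delta_i^2}\qquad\text{and}\qquad H_2=\max_{i\ge2}\frac{i}{\Delta_i^2}.$$

We need a third one. Call a pair $(x,h)\in[0,\infty)^K\times\mathbb R$ *misleading* if $x_1\le x_j$ for some $j\ge2$, and define
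$$\Phi(x,h)=\sum_{i=1}^K\big(x_i(h+\Delta_i)-1\big)^2,\qquad H_c=\sup\big\{\|x\|^2:\ (x,h)\text{ misleading},\ \Phi(x,h)<1\big\},$$
where $\|\cdot\|$ is the Euclidean norm. The *critical hardness* $H_c$ exceeds $H_1$ by at most twice its largest term (see Section 6.1):
$$H_1\le H_c\le H_+,\qquad\text{where}\quad H_+=H_1+\frac2{\Delta^2}=\frac4{\Delta^2}+\sum_{i=3}^K\frac1{\Delta_i^2}\le2H_1. \tag{1}$$

All our lower bounds on $e_n$ use the following standard change of measure.

**Lemma 1** *Let $\nu,\nu'$ be two $K$-tuples of distributions, both Gaussian with variance $\sigma^2$ or both Bernoulli with means in $(0,1)$. Let $E$ be an event determined by the play, on which $\sum_iT_i(n)\mathrm{KL}(\nu_i',\nu_i)\le\gamma n$. If $\mathbb P_{\nu'}(E)\ge p>0$, then $\mathbb P_\nu(E)\ge\frac p2e^{-\gamma n-C\sqrt n}$, where $C$ depends only on $p,\nu,\nu'$.*

**Proof:** The log-likelihood ratio of $\nu'$ against $\nu$ is $\sum_iT_i(n)\mathrm{KL}(\nu'_i,\nu_i)+M_n$, where, under $\nu'$, $M_n$ is a sum of $n$ martingale differences with bounded variances. By Chebyshev's inequality, $\mathbb P_{\nu'}(M_n>C\sqrt n)\le p/2$ for a suitable $C$. Integrate the inverse likelihood ratio over $E\cap\{M_n\le C\sqrt n\}$. ■

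**Outline.** Section 3 gives the exponent of UCB-E and shows that its critical parameter is $n/H_c$. Section 4 establishes the phase transition of Adaptive UCB-E. Section 5 shows that no forecaster with the same information does much better than tuned UCB-E. Section 6 contains the two deferred proofs, and Section 7 concludes.

**Example.** Take ten Gaussian arms with $\sigma=1/2$, nine of which have gap $\Delta$. The bound of Audibert et al. (2010) gives UCB-E the exponent $\Delta^2/180$. The static oracle has exponent $\Delta^2/8$. By Theorem 1 below, UCB-E with $a=n\Delta^2/12$ has exponent exactly $\Delta^2/6$.

## 3 UCB-E with an arbitrary amount of exploration

> Parameter: $a>0$. The index of arm $i$ after $s$ draws is $B_{i,s}=\widehat X_{i,s}+\sqrt{a/s}$, with $B_{i,0}=+\infty$.
>
> At each round, draw an arm with the largest current index.
>
> After round $n$, recommend an arm with the largest empirical mean.

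Figure 1: The UCB-E policy of Audibert et al. (2010). Ties are broken arbitrarily.

We take $a=\alpha n$ with $\alpha>0$ fixed, and we set
$$g(\alpha)=\inf\big\{\Phi(x,h):\ (x,h)\text{ misleading},\ \|x\|^2=1/\alpha\big\}.$$
The following result is proved in Section 6.2.

**Theorem 1** *On every instance, UCB-E with $a=\alpha n$ satisfies $\Gamma\ge\alpha g(\alpha)/(2\sigma^2)$. On every Gaussian instance,*
$$\lim_{n\to\infty}-\frac1n\log e_n=\frac{\alpha\,g(\alpha)}{2\sigma^2}.$$
*Moreover, $g(\alpha)=1$ if $\alpha\le1/H_c$, and $g(\alpha)<1$ otherwise.*

To read the formula, suppose that all indices end at a common level $\mu_1+h$ and that arm $i$ has been drawn $ax_i^2$ times. Its empirical mean is then $\mu_1+h-1/x_i$, so the most drawn arm is recommended. The probability of such a run is roughly $\exp(-a\Phi(x,h)/(2\sigma^2))$. The equalization of indices is familiar from the study of typical runs of UCB (Kalvit and Zeevi, 2021), and Li et al. (2025) analyze greedy selection through crossings of a common level. The proof must also handle runs in which the indices do not end at a common level.

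For rewards in $[0,1]$, the theorem gives $e_n\le\exp(-2a+o(n))$ whenever $a\le n/H_+$. The original bound was $2nK\exp(-2a/25)$. In particular, the choice $a=n/(2H_1)$ gives $\Gamma\ge1/H_1$. Our $o(n)$ term includes a contribution of order $K\log n$, so the original bound remains useful for small budgets.

Now consider a forecaster that samples in fixed proportions $w$ and recommends the best empirical mean. On a Gaussian instance, the best such proportions yield the exponent (Glynn and Juneja, 2004)
$$\Gamma_{\rm so}=\max_w\min_{i\ge2}\frac{\Delta_i^2}{2\sigma^2(1/w_1+1/w_i)}.$$
Goldberger (2026) proves that, for $K\ge3$, every forecaster has a Gaussian instance with $\Gamma\le\Gamma_{\rm so}/(1+\frac18\log K)$. Knowing the value of the benchmark removes this obstacle.

**Corollary 1** *On every Gaussian instance, UCB-E with $a=2\sigma^2\Gamma_{\rm so}\,n$ has exponent exactly $\Gamma_{\rm so}$. With $a=n/H_+$, it has exponent $1/(2\sigma^2H_+)$, which is strictly larger than $\Gamma_{\rm so}$ whenever $K\ge3$.*

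**Proof:** Write $\Gamma_{\rm so}=1/(2\sigma^2N)$. The optimal $w$ satisfies $1/w_1+1/w_i\le N\Delta_i^2$ for $i\ge2$. Hence $w_1+w_2\ge4/(N\Delta^2)$, and $w_i>1/(N\Delta_i^2)$ for $i\ge3$. Summing gives $N\ge H_+$, strictly if $K\ge3$. By (1), both parameters are at most $n/H_c$, and Theorem 1 applies. ■

Exploring slightly too little costs little. Exploring slightly too much can cost a factor of order $K$.

**Corollary 2** *Let $\varepsilon\in(0,1)$ and $K\ge2+8/\varepsilon$. There is a Gaussian instance on which UCB-E satisfies*
$$\Gamma=\frac{1-\varepsilon}{2\sigma^2H_1}\ \text{ for }a=\frac{(1-\varepsilon)n}{H_1},\qquad\quad \Gamma\le\frac{230}{\varepsilon^3(K-2)\,\sigma^2H_1}\ \text{ for }a=\frac{(1+\varepsilon)n}{H_1}.$$

**Proof:** Let $b=K-2$. Take $\Delta^{-2}=\varepsilon b/8$ and $\Delta_i=1$ for $i\ge3$. Then $H_1=b(1+\varepsilon/4)$ and $H_+=b(1+\varepsilon/2)\le H_1/(1-\varepsilon)$, which gives the first claim.

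For $\alpha=(1+\varepsilon)/H_1$, take $x_1=x_2=1/h$ and $x_i=1/(1+h)$ for $i\ge3$, with $h>0$ chosen so that $\|x\|^2=1/\alpha$. Then
$$1-2h\le(1+h)^{-2}\le\frac1{\alpha b}\le1-\frac{3\varepsilon}8 .$$
So $h\ge3\varepsilon/16$ and $g(\alpha)\le\Phi(x,h)=\Delta^2/h^2\le230/(\varepsilon^3b)$. Since $\alpha\le 2/H_1$, the second claim follows. ■

## 4 Adaptive UCB-E

In this section the rewards lie in $[0,1]$. Let $L=\frac12+\sum_{i=2}^K\frac1i$, so that $|L-\log K|\le1/2$. Figure 2 recalls the policy. Its phases end when SR would reject an arm, and we label them in decreasing order by the smallest rank used in the estimate.

> Parameter: exploration rate $c>0$.
>
> For $2\le p\le K$, let $N_p=\lceil\frac{n-K}{Lp}\rceil$ and $t_p=pN_p+\sum_{i>p}N_i$. Let $t_{K+1}=0$ and $t_1=n$.
>
> For each phase $p=K+1,K,\dots,2$:
>
> (1) If $p=K+1$, let $\widehat H_p=K$. Otherwise let $\widehat H_p=\max_{i\ge p}i\,\widehat\Delta_{\langle i\rangle}^{-2}$, where $\widehat\Delta_{\langle i\rangle}$ is the largest empirical mean minus the $i$-th largest, after round $t_p$.
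>
> (2) In rounds $t_p+1,\dots,t_{p-1}$, draw as UCB-E with parameter $\widehat a_p=cn/\widehat H_p$, using all past rewards.
>
> Recommend an arm with the largest empirical mean.

Figure 2: The Adaptive UCB-E policy of Audibert et al. (2010).

Define the *price* of a forecaster as $\sup_\nu1/(H_2\Gamma)$, where the supremum is over $K$-armed instances with rewards in $[0,1]$. The price of SR is at most $L$ (Audibert et al., 2010). That of uniform sampling is at most $K/2$, by Hoeffding's inequality.

In the other direction, Carpentier and Locatelli (2016) give $K$ Bernoulli instances such that, for any forecaster and any large $n$, one of them has $e_n\ge\frac16\exp(-400n/(H\log K))$, where $H=\sum_{i\ge2}\Delta_i^{-2}\ge H_2/2$. Every price is therefore at least $(\log K)/800$.

**Theorem 2** *Let $\kappa>0$ and $\beta\in(0,1]$ satisfy $\kappa\beta<1$. There is a constant $C=C(\kappa,\beta)$ such that, for all $K$ and all $n\ge n_0(K,\kappa,\beta)$, Adaptive UCB-E with $c=\kappa/L$ satisfies on every instance*
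$$e_n\le2nK\exp\Big(-\frac{n}{C\,K^{1-\beta}L\,H_2}\Big).$$

The role of $\kappa$ is easy to guess. Once the gap of arm $i$ enters the estimate, this arm is not drawn beyond count about $cn/i$, and these quotas add up to about $\kappa n$. The difficulty is that an arm may exceed its quota earlier. Also, a small relative error in $\widehat H_p$ can divert many whole phases to bad arms. We deal with both effects by counting the draws with weights that depend on the phase.

**Proof: First step: Notation.** Choose $\theta>1$ large and then $\delta\in(0,1/3]$ small, so that
$$\rho=\frac{1+\delta}{1-\delta}\le2\quad\text{and}\quad R=\frac{\theta}{\theta-1}\,\rho^{6\theta+2}\quad\text{satisfy}\quad R\beta<\frac1\kappa.$$
Let $\varepsilon=\delta/7$. A constant $A\ge1$, depending only on $\kappa$ and $\beta$, will be chosen at the end. Terms written $O(1)$ are bounded in terms of $K,\kappa,\beta$. We have $t_K=n/L+O(1)$, and for $3\le p\le K$, phase $p$ has length $n/(Lp)+O(1)$.

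The ideal parameters are $a_{K+1}=cn/K$ and $a_p=cn\min_{i\ge p}\Delta_i^2/i$ for $2\le p\le K$. Since the gaps are at most $1$,
$$\frac{cn}{H_2}=a_2\le\dots\le a_{K+1},\qquad\text{and}\qquad\frac{a_p}{\Delta_i^2}\le\frac{cn}i\ \text{ for }p\le i. \tag{2}$$
Let
$$f(p)=AK(p/K)^\beta,\qquad m_p=\frac{cn}{f(p)},\qquad\lambda=\frac{cn}{AK^{1-\beta}H_2}.$$
Then $\lambda\le a_2$. For $2\le p\le K$, we have $f(p)\ge Ap$ and, since $\Delta_p^2\ge p/H_2$, also $\lambda\le m_p\Delta_p^2$. By Hoeffding's inequality, the event
$$\xi=\big\{|\widehat X_{i,s}-\mu_i|\le\varepsilon\sqrt{\lambda/s}\ \text{ for all }i\le K,\ s\le n\big\}$$
has probability at least $1-2nKe^{-2\varepsilon^2\lambda}$. It suffices to show that $J_n=1$ on $\xi$, which we assume from now on.

**Second step: Reduction to the draws of the best arm.** Call phase $q$ *regular* if its indices satisfy, for all $i$ and $1\le s\le n$,
$$(1-\delta)\sqrt{a_q/s}\le B_{i,s}-\mu_i\le(1+\delta)\sqrt{a_q/s}.$$
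Phase $K+1$ is regular. Consider a round of a regular phase $q$ at which arms $1$ and $i\ge2$ have counts $s_1$ and $s$. Comparing their indices gives
$$s\le\rho^2\min\{s_1,\ a_q/\Delta_i^2\}\qquad\text{if arm }i\text{ is drawn}, \tag{3}$$
$$s^{-1/2}\le\rho\big(\Delta_ia_q^{-1/2}+s_1^{-1/2}\big)\qquad\text{if arm }1\text{ is drawn and }s_1\ge1. \tag{4}$$
We will prove, for $p=K,\dots,2$, that
$$T_1(t_p)\ge m_p+1. \tag{5}$$

Suppose that (5) holds for $p$ and that all phases $q>p$ are regular. Apply (4) to the last draw of arm $1$ before phase $p$. Since $a_q\ge a_p$, we get
$$T_i(t)^{-1/2}\le\rho\big(\Delta_ia_p^{-1/2}+m_p^{-1/2}\big)\qquad\text{for all }i\text{ and all }t\ge t_p. \tag{6}$$
From round $t_p$ on, the empirical mean of each arm $k$ is therefore within $2\varepsilon(\Delta_k+\Delta_p)$ of $\mu_k$. In particular, the largest empirical mean is within $2\varepsilon\Delta_p$ of $\mu_1$.

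Fix $i\ge p$. Every arm $k\le i$ has empirical mean at least $\mu_1-(1+4\varepsilon)\Delta_i$, and every arm $k\ge i$ has empirical mean at most $\mu_1-(1-4\varepsilon)\Delta_i$. Hence $|\widehat\Delta_{\langle i\rangle}/\Delta_i-1|\le6\varepsilon$. It follows that $|\sqrt{\widehat a_p/a_p}-1|\le6\varepsilon$, and since $\lambda\le a_p$, phase $p$ is regular. For $p=2$, the same bounds at round $n$ give $J_n=1$.

It remains to derive a contradiction from the assumption that (5) fails for some $j$ and holds for all $p\in\{j+1,\dots,K\}$. Under this assumption, all phases $q>j$ are regular.

**Third step: Weighting the draws.** By (3), every arm satisfies $T_i(t_j)\le\rho^2m_j+O(1)$. Let $F=f(j)$. Summing over the arms gives $n/L\le4Kcn/F+O(1)$, so $F\le5\kappa K$ for large $n$. Consequently $K/j\ge(K/j)^\beta=AK/F\ge A/(5\kappa)$. We also have $F/j\ge A$.

Let $v=\min\{\lceil F\rceil,K\}$. Give each draw in a phase $q\in\{j+1,\dots,K\}$ the weight
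$$w_q=\min\{1,(a_v/a_q)^\theta\},$$
which is nonincreasing in $q$, and give all other draws weight zero. The total weight is $nW/L+O(1)$, where
$$W=\sum_{q=j+1}^K\frac{w_q}q\ \ge\ \sum_{q=j+1}^v\frac1q\ \ge\ \log\frac v{2j}\ \ge\ \log\frac A{10\kappa+2}. \tag{7}$$

We now count the same weight arm by arm. The arms $i\le F$ contribute at most $F\rho^2m_j+O(1)=\rho^2cn+O(1)$ in total.

Let $i>F$, so that $i\ge v$, and put $y_i=\rho^2cn/i$. By (2) and (3), a draw of arm $i$ at count $s$ in phase $q$ satisfies $s\le y_ia_q/a_i$. Its weight is thus at most $w_i(y_i/s)^\theta$. So the draws at counts $s>y_i$ weigh at most $w_iy_i/(\theta-1)+1$ in total.

There are at most $y_i+1$ other draws of arm $i$. To bound their weights, let $\pi(i)$ be the largest $p\in\{j+1,\dots,K\}$ with $f(p)\le\delta^2i$, if there is one. For $p=\pi(i)$, we have $p\le i$ and $a_p/\Delta_i^2\le cn/i\le\delta^2m_p$. Then (6) gives
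$$T_i(t_p)\ge\frac{a_p}{\rho^4\Delta_i^2}.$$
If arm $i$ is drawn in a phase $q$ with $j<q<p$, then (3) forces $a_p\le\rho^6a_q$, whence $w_q\le\rho^{6\theta}w_p$. For $q\ge p$, including $q=i$, we have $w_q\le w_p$. Altogether, arm $i$ contributes at most
$$R\,\frac{cn}i\,w_{\pi(i)}+O(1). \tag{8}$$
If $\pi(i)$ is undefined, (8) holds with $1$ in place of $w_{\pi(i)}$.

**Fourth step: Summation.** The arms $i>F$ with $\pi(i)$ undefined satisfy $i<f(j+1)/\delta^2\le2F/\delta^2$. The sum of $1/i$ over them is at most $1+\log(2/\delta^2)$. The arms with $\pi(i)=p$ satisfy $f(p)\le\delta^2i<f(p+1)$. The sum of $1/i$ over them is at most
$$\frac{\delta^2}{f(p)}+\log\frac{f(p+1)}{f(p)}\le\frac{1/A+\beta}p.$$
Comparing the two counts of the total weight and dividing by $cn$, we obtain
$$\Big(\frac1\kappa-R\beta-\frac RA\Big)W\le\rho^2+R\big(1+\log(2/\delta^2)\big)+O(1/n).$$
Since $R\beta<1/\kappa$, this contradicts (7) when $A$ is large enough in terms of $\kappa$ and $\beta$, and $n$ is large. ■

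The next theorem shows that the power of $K$ in Theorem 2 cannot be improved. It uses gaps proportional to $\sqrt i$, which Audibert et al. (2010) identified as the case where $H_1/H_2$ is largest.

**Theorem 3** *For all $K$ and $c>0$, the price of Adaptive UCB-E is at least $(Ke^{-1/c}-30)/(320\,c)$.*

**Proof:** We may assume that $z_0=(Ke^{-1/c}-30)/15$ is positive. Let $\nu$ be the Bernoulli instance with $\mu_1=1/2$ and $\Delta_i=\sqrt{i/(16K)}$ for $i\ge2$, so that $H_2=16K$. We work on the event that $|\widehat X_{i,s}-\mu_i|\le(\log n)/\sqrt s$ for all $i$ and $s\le n$. Its probability tends to one.

The first phase is regular with $\delta=o(1)$. By (3), arm $1$ receives a number of draws of order $n$ in this phase, and by (4) so does every arm. Hence $J_n=1$ and $\widehat a_p/a_p\to1$ for all $p$, so all phases are regular with $\delta=o(1)$.

Write $T_1(n)=cn/z$. Applying (4) to the last draw of arm $1$ gives $T_i(n)\ge(1-o(1))\,cn/(\sqrt i+\sqrt z)^2$ for $i\ge2$. These counts add up to at most $n$, so
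$$\frac1c+o(1)\ \ge\ \int_2^K\frac{du}{(\sqrt u+\sqrt z)^2}\ \ge\ 2\log\frac{\sqrt K+\sqrt z}{\sqrt2+\sqrt z}-2\ \ge\ \log\frac K{2z+4}-2.$$
As $2e^2<15$, we get $z\ge z_0$ for large $n$. By (3), $T_1(n)+T_2(n)\le(2+o(1))cn/z_0$.

Let $\tilde\nu$ be $\nu$ with arms $1$ and $2$ exchanged, so that $J_n=1$ is an error under $\tilde\nu$. For Bernoulli distributions, $\mathrm{KL}(p,q)\le(p-q)^2/(q(1-q))$. The divergence on each of the two exchanged arms is thus at most $16\Delta^2/3=32/(3H_2)$. Lemma 1 gives $\Gamma\le64c/(3z_0H_2)$ on $\tilde\nu$, as claimed. ■

Combining the two theorems with the bound of Carpentier and Locatelli gives the phase transition.

**Corollary 3** *Fix $\kappa>0$ and let $K\to\infty$. The price of Adaptive UCB-E with $c=\kappa/L$ is*
$$\Theta(\log K)\ \text{ if }\kappa<1,\qquad\qquad K^{1-1/\kappa+o(1)}\ \text{ if }\kappa\ge1.$$
*For any fixed $c$, including $c=1$, the price is at least of order $K$.*

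The experiments of Audibert et al. (2010) had at most 30 arms, a range in which Theorem 3 says nothing.

## 5 Lower bound

Fix gaps $0<\Delta_2\le\dots\le\Delta_K$. Let $\mathcal G$ be the set of Gaussian instances, with arms in any order, whose $i$-th best arm has gap at least $\Delta_i$ for every $i\ge2$. By (1) and Theorem 1, UCB-E with $a=n/H_+$ has exponent $1/(2\sigma^2H_+)$ on all of $\mathcal G$. The following bound adapts arguments of Kaufmann et al. (2016) and Carpentier and Locatelli (2016), keeping track of the constants.

**Theorem 4 (Lower Bound)** *For any forecaster, some instance in $\mathcal G$ satisfies*
$$\Gamma\le\frac1{2\sigma^2H_-},\qquad\text{where}\quad H_-=\max\Big\{\frac4{\Delta^2},\ \sum_{i=3}^K\frac1{\Delta_i^2}\Big\}.$$

**Proof:** Take means $\mu_i$ with exactly the given gaps. In each of the two cases below, we find for every $n$ a bad instance in a fixed finite subset of $\mathcal G$. One of these instances is then bad for infinitely many $n$.

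*First case: $H_-=4/\Delta^2$.* Let $\nu'$ give arms $1$ and $2$ the mean $\mu_1-\Delta/2$ and leave the others unchanged. For some $i\in\{1,2\}$, we have $\mathbb P_{\nu'}(J_n\ne i)\ge1/2$. Apply Lemma 1, with $\gamma=\Delta^2/(8\sigma^2)$, to the instance in which arm $i$ has mean $\mu_1$ and the other arm of the pair has mean $\mu_2$.

*Second case: $H_-=\sum_{i\ge3}\Delta_i^{-2}$.* Let $\nu'$ have means $(\mu_K,\mu_2,\dots,\mu_K)$. The sum of $\Delta_i^{-2}$ over $i\in\{2,\dots,K\}\setminus\{J_n\}$ is at least $H_-$, so one of these arms has $T_i(n)\Delta_i^2\le n/H_-$. Hence, for some fixed $i\ge2$, the event $\{J_n\ne i,\ T_i(n)\Delta_i^2\le n/H_-\}$ has probability at least $1/K$ under $\nu'$. Raising the mean of arm $i$ to $\mu_1$ gives an instance of $\mathcal G$, because the gap $\Delta_i$ is replaced by $\Delta_K$. Apply Lemma 1 to it with $\gamma=1/(2\sigma^2H_-)$. ■

The quantity $H_+$ is the sum of the two terms whose maximum is $H_-$. For every choice of gaps, tuned UCB-E is therefore within a factor $2$ of the minimax exponent on $\mathcal G$. It is within a factor $1+o(1)$ when either term dominates. When only a bound on $H_1$ is given, nothing is lost.

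**Corollary 4** *For every $K\ge2$ and $H>0$, the largest exponent that a forecaster can guarantee on all Gaussian instances with $H_1\le H$ is $1/(4\sigma^2H)$. UCB-E with $a=n/(2H)$ attains it.*

**Proof:** The guarantee follows from Theorem 1, since $H_c\le2H$. For the converse, apply Theorem 4 with $2/\Delta^2$ just below $H$, and with $\Delta_3,\dots,\Delta_K$ so large that $H_1\le H$. ■

## 6 Proofs

### 6.1 Proof of Inequalities (1)

For the left inequality, take $x_1=1/\Delta$ and $x_i=1/\Delta_i$ for $i\ge2$. Then $(x,h)$ is misleading and $\|x\|^2=H_1$. Moreover $\Phi(x,h)=1-2h/\Delta+h^2H_1<1$ for small $h>0$.

For the right inequality, we may rescale so that $\Delta=1$. Let $\Phi(x,h)<1$ and $x_1\le x_j$ with $j\ge2$. Put $u=x_1$ and $z_i=x_i(h+\Delta_i)-1$. Since $|z_1|<1$, we have $h>0$. Also $z_j-z_1=h(x_j-u)+\Delta_jx_j\ge u$, so $u^2\le2(z_1^2+z_j^2)<2$.

Let $\lambda=h^2+2h$ and, for $i\ge2$, let $\lambda_i=h^2+2h\Delta_i$. Then $\lambda\le\lambda_i\le\Delta_i^2\lambda$. Expanding the squares gives
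$$u^2+\frac{1-z_1^2}\lambda=\frac{2hu(u+1)}\lambda,\qquad\quad x_i^2-\frac{z_i^2}{\lambda}\le x_i^2-\frac{z_i^2}{\lambda_i}=\frac1{\Delta_i^2}-\frac{(\Delta_ix_i-1-h/\Delta_i)^2}{\lambda_i}.$$
We have $\Delta_jx_j-1-h/\Delta_j\ge\Delta_j(u-1-h)$, so for $i=j$ the last fraction is at least $(u-1-h)_+^2/\lambda$. Summing over the arms,
$$\|x\|^2\le\|x\|^2+\frac{1-\Phi(x,h)}\lambda\le\sum_{i\ge2}\frac1{\Delta_i^2}+Q,\qquad\text{where}\quad Q=\frac{2hu(u+1)-(u-1-h)_+^2}{\lambda}.$$
If $u\le1+h$, then $Q=2u(u+1)/(h+2)\le2u<3$. Otherwise,
$$\lambda(3-Q)=(2h-u+1)^2+2h(2-u^2)\ge0.$$
In both cases $\|x\|^2\le\sum_{i\ge2}\Delta_i^{-2}+3=H_+$. ■

### 6.2 Proof of Theorem 1

**First step: The function $g$.** Take $x_1=0$ and $x_i=1/(h+\Delta_i)$ for $i\ge2$, with $h>-\Delta$ chosen so that $\|x\|^2=1/\alpha$. This shows that $g(\alpha)\le1$.

Now let $(x,h)$ be misleading with $\Phi(x,h)<1$, so that $h>0$. For $h'\ge h$, put $x_i'=x_i(h+\Delta_i)/(h'+\Delta_i)$. Then $\Phi(x',h')=\Phi(x,h)$. The pair $(x',h')$ is misleading, because the first coordinate is multiplied by the smallest factor. As $h'$ grows, $\|x'\|$ decreases continuously to zero. Therefore
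$$g(\alpha)\le\Phi(x,h)\quad\text{whenever }(x,h)\text{ is misleading and }\|x\|^2\ge1/\alpha. \tag{9}$$
The supremum defining $H_c$ is not attained, since $x$ can always be dilated slightly. Hence $g(\alpha)<1$ if and only if $1/\alpha<H_c$.

**Second step: Concentration.** Let $S_i(s)=\sum_{k\le s}(X_{i,k}-\mu_i)$ and
$$D_i=\max_{0\le s<t\le n}\Big[\frac{S_i(s)^2}s+\frac{(S_i(t)-S_i(s))^2}{t-s}\Big],$$
where $0/0=0$. A centered $\sigma$-sub-Gaussian variable $Y$ satisfies $\mathbb Ee^{\eta Y^2/(2\sigma^2)}\le(1-\eta)^{-1/2}$ for $\eta\in(0,1)$. Indeed, the left side equals $\mathbb Ee^{\sqrt\eta\,YG/\sigma}$ for an independent standard Gaussian $G$.

Once a pair $(s,t)$ is fixed for each arm, the brackets add up to a sum of squares of $2K$ independent such variables. A union bound gives, for any $r>0$,
$$\mathbb P\Big(\sum_iD_i>r^2a\Big)\le(n+1)^{2K}(1-\eta)^{-K}\exp\Big(-\frac{\eta r^2a}{2\sigma^2}\Big).$$
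To prove $\Gamma\ge\alpha g(\alpha)/(2\sigma^2)$, it is thus enough to show the following deterministic statement: if $r^2<g(\alpha)$ and $n$ is large, then $\sum_iD_i\le r^2a$ implies $J_n=1$. Suppose instead that, for infinitely many $n$, there is a run with $\sum_iD_i\le r^2a$ and $J_n\ne1$. On these runs,
$$|\widehat X_{i,s}-\mu_i|\le r\sqrt{a/s}\qquad\text{and}\qquad|X_{i,s}-\mu_i|\le\sqrt a\qquad\text{for all }i\text{ and }s\le n. \tag{10}$$

**Third step: The common level.** Let $\ell$ be the smallest index at which any arm is drawn during the run. Consider the last round at which an arm is drawn at index $\ell$. Let $m$ be this arm, and let $s_1,\dots,s_K$ be the counts just before this round. Then
$$B_{i,s_i}\le\ell\ \text{ for all }i,\qquad\quad B_{i,s}\ge\ell\ \text{ for all }i\text{ and all }s<T_i(n).$$
Later draws have index above $\ell$, so they all go to arm $m$. Thus $T_i(n)=s_i$ for $i\ne m$.

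Some arm is drawn at least $n/K$ times, so (10) shows that $\ell$ is bounded above uniformly in $n$. It also gives $(1-r)\sqrt{a/s_i}\le\ell-\mu_i$. Hence $\ell-\mu_1\ge(1-r)\sqrt\alpha$, and every $s_i$ is of order $n$. At such counts, by (10), one draw changes an index by $O(n^{-1/2})$. It follows that $B_{i,s_i}=\ell+o(1)$ for all $i$, and that $B_{m,T_m(n)}\ge\ell-o(1)$.

Pass to a subsequence along which $m$ and $j=J_n$ are constant and
$$\ell\to\mu_1+h,\quad\sqrt{T_i(n)/a}\to x_i,\quad\sqrt{s_m/a}\to y,\quad\widehat X_{i,T_i(n)}\to q_i,\quad D_i/a\to d_i.$$
Then $h>0$, all $x_i$ are positive, $0<y\le x_m$, $\|x\|^2=1/\alpha$, $\sum_id_i\le r^2$ and $q_j\ge q_1$. Furthermore,
$$q_i+1/x_i\ge\mu_1+h,\quad\text{with equality for }i\ne m. \tag{11}$$

Let $z_i=x_i(h+\Delta_i)-1$. For $i\ne m$, (11) gives $z_i=x_i(q_i-\mu_i)$, so $z_i^2\le d_i$. For arm $m$,
$$y(h+\Delta_m)-1\le z_m\le x_m(q_m-\mu_m).$$
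The two outer terms are the limits of $S_m(s)/\sqrt{as}$ at $s=s_m$ and at $s=T_m(n)$, so $z_m^2\le d_m$ as well. We conclude that $\Phi(x,h)\le r^2<g(\alpha)$. The pair $(x,h)$ is therefore not misleading, and $x_j<x_1$.

**Fourth step: A late rise of the recommended arm.** Since $q_j+1/x_j>q_1+1/x_1$, (11) implies that $m=j$ and that $q_1=\mu_1+h-1/x_1$. Let
$$z=x_1(h+\Delta_j)-1=x_1(q_1-\mu_j).$$
We claim that $z^2\le d_j$. If $z\le0$, this follows from $z_j\le z$. Assume that $z>0$, and put $u=y/x_1\in(0,1)$ and $\tau=x_j^2-y^2$. Then
$$\lim\frac{S_j(s_j)}{\sqrt{as_j}}=y(h+\Delta_j)-1=uz-(1-u).$$
Using $q_j\ge q_1$, we also get
$$\lim\frac{S_j(T_j(n))-S_j(s_j)}a\ \ge\ \frac{x_j^2z}{x_1}-y\big(uz-(1-u)\big)=\frac{\tau z}{x_1}+y(1-u).$$
This limit is positive and its square is at most $d_j\tau$, so $\tau>0$. By the definition of $D_j$ and the arithmetic-geometric mean inequality,
$$d_j\ \ge\ \big(uz-(1-u)\big)^2+\frac1\tau\Big(\frac{\tau z}{x_1}+y(1-u)\Big)^2\ \ge\ \big(uz-(1-u)\big)^2+4uz(1-u)=(uz+1-u)^2.$$
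Since $d_j<1$, we have $z<1$, and then $uz+1-u\ge z$. This proves the claim.

Replace the coordinate $x_j$ by $x_1$. The resulting pair is misleading, its squared norm is at least $1/\alpha$, and its value of $\Phi$ is at most $\sum_id_i<g(\alpha)$. This contradicts (9), and the lower bound on $\Gamma$ is proved.

**Fifth step: Equality for Gaussian rewards.** Let $(x,h)$ be misleading with $\|x\|^2=1/\alpha$. By continuity of $\Phi$, it is enough to treat the case where all $x_i$ are positive and $x_1<x_j$ for some $j$. Let $\nu'$ be Gaussian with means $q_i=\mu_1+h-1/x_i$.

Under $\nu'$, with probability tending to one, $|\widehat X_{i,s}-q_i|\le(\log n)/\sqrt s$ for all $i$ and $s\le n$. Fix $\eta\in(0,1)$. On this event, for large $n$, the index $B_{i,s}$ is above $\mu_1+h$ when $s\le(1-\eta)ax_i^2$, and below $\mu_1+h$ when $s\ge(1+\eta)ax_i^2$. So either $T_i(n)\le(1+\eta)ax_i^2+1$ for all $i$, or $T_i(n)\ge(1-\eta)ax_i^2$ for all $i$. Since $\sum_iT_i(n)=n=a\|x\|^2$, in both cases $|T_i(n)-ax_i^2|\le\eta n+K$ for all $i$.

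Thus $T_i(n)/n\to\alpha x_i^2$ in probability under $\nu'$. As $q_j>q_1$, we also have $\mathbb P_{\nu'}(J_n\ne1)\to1$. Lemma 1 gives
$$\limsup_{n\to\infty}-\frac1n\log e_n\le\sum_i\frac{\alpha x_i^2(q_i-\mu_i)^2}{2\sigma^2}=\frac{\alpha\,\Phi(x,h)}{2\sigma^2}.$$
Taking the infimum over $(x,h)$ completes the proof. ■

## 7 Conclusion

On Gaussian instances, UCB-E has a critical parameter $n/H_c$, with $H_1\le H_c\le H_1+2\Delta^{-2}$. Up to this value, its probability of error is $\exp(-a/(2\sigma^2)+o(n))$ (Theorem 1). This suffices to beat the static oracle and to be exactly minimax optimal given $H_1$. Beyond the critical value the exponent can collapse. The same collapse affects Adaptive UCB-E, which is minimax optimal up to a constant for $c=\kappa/\log K$ with $\kappa<1$, and polynomially worse for $\kappa>1$ (Theorems 2 and 3).

Several questions remain open. (i) What is the exact order of the price of Adaptive UCB-E at $\kappa=1$? We only place it between order $\log K$ and $K^{o(1)}$. (ii) Does the bound of Theorem 1 hold with a prefactor that is polynomial in both $n$ and $K$? (iii) Is $\alpha g(\alpha)$ always largest at $\alpha=1/H_c$? (iv) Does one number suffice to match the static oracle for Bernoulli arms, or for Gaussian arms with unequal variances?
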